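# A doubly exponential threshold for strong convergence of a Krasnoselskii-type algorithm for countably many linear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E$ be a 2-uniformly convex and $p$-uniformly smooth real Banach space, $1<p<2$. We study the Krasnoselskii-type algorithm of Chidume and Nnakwe when the variational inequality is trivial and the maps are the generalized projections onto a sequence of closed hyperplanes, not necessarily distinct, with a common point. Let $W_n$ be the sum of all but the $n$ largest weights of these projections, and let $\kappa=\limsup_n(\log(1/W_n))^{1/n}$. If $\kappa>2/p$, the iterates converge strongly for every such system. If $\kappa<2/p$ and $p/(p-1)$ is not an even integer, we construct a system in $\ell_p$ whose iterates converge weakly but not strongly. The critical weights in these $\ell_p$ spaces are thus $\exp(-(2/p)^i)$, whereas in a Hilbert space all weights give strong convergence. For every $p\in(1,2)$, the constant $2/p$ is optimal in the class of spaces considered.

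**MSC:** Primary 47J25; secondary 47H09; 46B20; 65J10

**Keywords:** Convex feasibility problem; Generalized projection; Cimmino's method; Strong convergence

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $H_i=\{x\in E:\langle x,a_i\rangle=b_i\}$, $i\ge1$, be closed hyperplanes. The *linear feasibility problem* asks for a point of
$$\mathcal V:=\bigcap_{i\ge1}H_i .$$
In a Hilbert space, the simultaneous method that goes back to Cimmino [5] is
$$v_{k+1}=v_k-\sum_i w_i(v_k-P_{H_i}v_k),\qquad w_i>0,\quad \sum_iw_i\le1. \tag{1.1}$$
If $\mathcal V\neq\emptyset$, the spectral theorem shows that (1.1) converges strongly, whatever the weights are.

Chidume and Nnakwe [4] combined a Banach space form of this averaging with the subgradient extragradient method. For a closed convex set $\mathcal C$, a map $f:E\to E^*$ and maps $T_i:E\to E$, their iteration is
$$\begin{cases}y_k=\Pi_{\mathcal C}J^{-1}(Jv_k-\tau f(v_k)),\\ \mathcal T_k=\{x:\langle x-y_k,Jv_k-\tau f(v_k)-Jy_k\rangle\le0\},\\ v_{k+1}=J^{-1}\big(\beta Jv_k+(1-\beta)JS\,\Pi_{\mathcal T_k}J^{-1}(Jv_k-\tau f(y_k))\big).\end{cases}\tag{1.2}$$
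Here $J$ is the normalized duality map, $\Pi$ is the generalized projection, and $JSx=\sum_i\delta_i(\gamma_iJx+(1-\gamma_i)JT_ix)$, with $\beta,\gamma_i,\delta_i\in(0,1)$ and $\sum_i\delta_i=1$.

**Theorem 1.1** (Chidume and Nnakwe, [4]) *Suppose that $E$ is 2-uniformly convex and uniformly smooth, $J$ is weakly sequentially continuous, $f$ is monotone and Lipschitz, and each $T_i$ is relatively nonexpansive. If some common fixed point of the $T_i$ solves the variational inequality for $(f,\mathcal C)$ and $\tau>0$ is small enough, then (1.2) converges weakly to such a point.*

For projections onto general convex sets, strong convergence fails already in Hilbert space (Hundal [7], Bauschke *et al.* [3]). The linear case behaves differently. Reich [15] proved strong convergence for averages of linear norm-one projections in uniformly convex spaces, but generalized projections onto subspaces are usually nonlinear. For their cyclic products, strong convergence is known for finitely many subspaces whose annihilators have closed sum (Deutsch [6], Pinkus [14], Bargetz and Medjic [2]). These results do not cover infinitely many equations.

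We ask for which weights the conclusion of Theorem 1.1 can be made strong for all linear feasibility problems. Take $f=0$, $\mathcal C=E$ and $T_i=\Pi_{H_i}$. Then $H_i$ has the weight $w_i=(1-\beta)\delta_i(1-\gamma_i)$. Let $W_n$ be the sum of the weights left after deleting the $n$ largest, and put
$$\kappa(w):=\limsup_{n\to\infty}\Big(\log\frac1{W_n}\Big)^{1/n}\in[1,\infty].$$

For $1<p<2$, we prove that $\kappa(w)>2/p$ guarantees strong convergence in every 2-uniformly convex and $p$-uniformly smooth space. Our main result is the matching example. If $\kappa(w)<2/p$ and $p/(p-1)$ is not an even integer, then strong convergence fails for some sequence of hyperplanes in $\ell_p$, the space put forward in [4] as the application. We know of no earlier threshold of this kind.

## 2 Methods

Section 3 collects the tools. Sections 4.1 and 4.2 state the algorithm and prove strong convergence by a rank argument. Sections 4.3 and 4.4 construct and analyze the example. Section 5 compares the results with earlier work and lists the cases left open.

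## 3 Preliminaries

Throughout, $1<p<2$ and $q=p/(p-1)>2$. The letters $c,C$ denote positive constants that may change from line to line. A space is *$s$-uniformly convex* if its modulus of convexity is at least $c\,t^s$, and *$p$-uniformly smooth* if its modulus of smoothness is at most $Ct^p$. Every $L_p(\mu)$ is 2-uniformly convex and $p$-uniformly smooth.

In a uniformly convex and uniformly smooth space, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $H$, the point $\Pi_Hy$ is the minimizer of $\phi(\cdot,y)$ on $H$. The function $\phi(x,J^{-1}\cdot)$ is convex.

**Lemma 3.1** (Alber, [1]; Matsushita and Takahashi, [11]) *The map $\Pi_H$ is relatively nonexpansive, and*
$$\phi(x,\Pi_Hy)+\phi(\Pi_Hy,y)\le\phi(x,y),\qquad x\in H.$$
*If $H$ is affine, then $\Pi_Hy$ is the unique $z\in H$ for which $Jy-Jz$ annihilates $H-H$.*

**Lemma 3.2** (Xu and Roach, [17]; see also [2]) *In a uniformly smooth and $s$-uniformly convex space, $s\ge2$, we have $\phi(x,y)\ge c\|x-y\|^s$ on each bounded set.*

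If $E$ is 2-uniformly convex and $p$-uniformly smooth, then $E^*$ is $q$-uniformly convex and $\phi_E(x,y)=\phi_{E^*}(Jy,Jx)$. Hence, on bounded sets,
$$\phi(x,y)\ge c\big(\|x-y\|^2+\|Jx-Jy\|^q\big).\tag{3.1}$$

Let $j(t)=|t|^{q-2}t$, applied coordinatewise to vectors. For $u,a\in\ell_q$, write
$$\Phi(u)=\tfrac1q\|u\|^q,\qquad \|a\|_u^2=\sum_i|u_i|^{q-2}a_i^2 .$$
For $a\ne0$, let $t_a(u)$ be the minimizer of $t\mapsto\Phi(u-ta)$, and put
$$\pi_a(u)=t_a(u)a,\qquad G_a(u)=\Phi(u)-\Phi(u-\pi_a(u)).$$
Clearly $\|\pi_a(u)\|\le2\|u\|$.

**Lemma 3.3** *With $C$ depending only on $q$,*
$$\|\pi_a(u)\|_u^2+\|\pi_a(u)\|^q\le CG_a(u),$$
$$|\langle j(u),a\rangle|\le C\big(G_a(u)^{1/2}\|a\|_u+G_a(u)^{1/p}\|a\|\big).$$

*Proof* Put $\pi=\pi_a(u)$, so that $\langle j(u-\pi),a\rangle=0$. Taylor's formula and homogeneity give, for real $s,t$,
$$\tfrac1q|s|^q-\tfrac1q|s-t|^q-j(s-t)t\ge c(|s|+|t|)^{q-2}t^2 .$$
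Summing over the coordinates proves the first inequality. For the second, write $\langle j(u),a\rangle=\langle j(u)-j(u-\pi),a\rangle$. Then use $|j(s)-j(s-t)|\le C(|s|^{q-2}|t|+|t|^{q-1})$, Hölder's inequality and the first inequality. □

The next lemma is a quantitative case of the density of ridge functions with a nonpolynomial profile (Leshno *et al.* [10]). It is the only place where even values of $q$ are excluded. Its second bound does not depend on the accuracy.

**Lemma 3.4** *Suppose that $q$ is not an even integer. There are an integer $r$ and a constant $C$, depending only on $q$, with the following property. Every odd smooth $\psi:\mathbb R^3\to\mathbb R$ with bounded derivatives is a uniform limit on $[-2,2]^3$ of finite sums*
$$\sum_\lambda c_\lambda\big(j(b_\lambda+\omega_\lambda\cdot x)-j(b_\lambda-\omega_\lambda\cdot x)\big)$$
*that satisfy $\sum_\lambda(|b_\lambda|+|c_\lambda|+|\omega_\lambda|)^q\le C\|\psi\|_{C^r}$.*

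*Proof* By Cauchy's beta integral [12, (5.12.5)], the $k$th Fourier coefficient of $j(\cos\theta)$, for odd $k$, equals
$$\frac2\pi\int_0^{\pi/2}\cos^{q-1}\theta\,\cos k\theta\,d\theta=\frac{2^{1-q}\,\Gamma(q)}{\Gamma(\frac{q+1+k}2)\,\Gamma(\frac{q+1-k}2)} .$$
This is nonzero because $q$ is not even. By the reflection formula, its modulus is at least $c|k|^{-q}$.

Let $r_1=\lceil q\rceil+2$, and let $\varphi$ be smooth and supported in $[-5,5]$. Extend $\cos^{q-1}\theta\,\varphi(\tan\theta)$ from $(-\pi/2,\pi/2)$ so that it changes sign under translation by $\pi$. Dividing Fourier coefficients, we write it as the convolution of $j(\cos\theta)$ with a continuous function $g$ such that $\|g\|_\infty\le C\|\varphi\|_{C^{r_1}}$. Division by $\cos^{q-1}\theta$ gives
$$\varphi(t)=\int_0^{2\pi}j(\cos\alpha+t\sin\alpha)\,g(\alpha)\,d\alpha .$$

Multiply $\psi$ by a cutoff that equals 1 on $[-2,2]^3$ and is supported in $(-\pi,\pi)^3$, and expand the product in a real Fourier series. On $[-2,2]^3$, the term of frequency $k\in\mathbb Z^3$ has the form $\varphi(\omega\cdot x)$, where $|\omega|=1$, $\varphi$ is as above, and $\|\varphi\|_{C^{r_1}}\le C(1+|k|)^{r_1-r}\|\psi\|_{C^r}$. With $r=r_1+4$, summation gives
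$$\psi(x)=\int j(b+\omega\cdot x)\,d\mu(b,\omega),\qquad x\in[-2,2]^3,$$
for a signed measure $\mu$ on $\{|b|\le1,|\omega|\le1\}$ with $\|\mu\|\le C\|\psi\|_{C^r}$.

Approximate $\mu$ by a finitely supported measure of no larger total variation, and take the odd part in $x$. An atom of mass $2t$ at $(b,\omega)$ yields the triple $(b_\lambda,c_\lambda,\omega_\lambda)=|t|^{1/q}(b,\operatorname{sgn}t,\omega)$. □

**Lemma 3.5** *If $\kappa(w)<\rho_0$, then $\mathbb N$ has a partition into sets $\mathcal I_h$, $h\ge1$, such that $\sum_{i\in\mathcal I_h}w_i\ge c\exp(-\rho_0^h)$.*

*Proof* We may assume that $(w_i)$ is nonincreasing. Choose an integer $L\ge2$ with $\kappa(w)^{L/(L-1)}<\rho_0$. Let $i_h$ be the $h$th positive integer not divisible by $L$, so that $i_h\le hL/(L-1)$. Let $\mathcal I_h$ consist of $i_h$ and the odd multiples of $2^{h-1}L$. Consecutive elements of $\mathcal I_h$ differ by at most $2^hL$. By monotonicity, $\sum_{i\in\mathcal I_h}w_i\ge(2^hL)^{-1}W_{i_h}$, and the assertion follows. □

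## 4 Main result

### 4.1 The Krasnoselskii-type algorithm for linear equations

For $f=0$ and $\mathcal C=E$, we have $y_k=v_k$ and $\mathcal T_k=E$ in (1.2). With $T_i=\Pi_{H_i}$, the iteration takes the following form.

**Algorithm 1** Choose $v_1\in E$ and compute
$$Jv_{k+1}=Jv_k-\sum_{i\ge1}w_i\big(Jv_k-J\Pi_{H_i}v_k\big),\qquad k\ge1.\tag{4.1}$$

We use two conditions.

$C_1$ The weights are positive and $\sum_iw_i<1$.

$C_2$ The $H_i$ are closed hyperplanes, not necessarily distinct, and $\mathcal V\ne\emptyset$.

### 4.2 Strong convergence above the threshold

**Theorem 4.1** *Let $E$ be 2-uniformly convex and $p$-uniformly smooth, $1<p<2$. If $C_1$ and $C_2$ hold and $\kappa(w)>2/p$, then Algorithm 1 converges strongly to $\Pi_{\mathcal V}v_1$ for every $v_1\in E$.*

*Proof* Normalize $\|a_i\|=1$. Put $z=\Pi_{\mathcal V}v_1$ and $u_k=Jv_k$, and write $J\Pi_{H_i}v_k=u_k-t_{i,k}a_i$. Lemma 3.1 and convexity give
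$$\phi(z,v_{k+1})\le\phi(z,v_k)-\sum_iw_i\,\phi(\Pi_{H_i}v_k,v_k).$$
The iterates, their projections and the numbers $t_{i,k}$ are uniformly bounded. Set $r_k^2=\sum_iw_i\langle v_k-z,a_i\rangle^2$. By (3.1),
$$\sum_kr_k^2<\infty,\qquad\sum_k\sum_iw_i|t_{i,k}|^q<\infty .$$
Hölder's inequality now yields an estimate of the kind used by Jones [8] for projection pursuit:
$$|\langle v_k-z,u_m-u_1\rangle|\le r_k\sum_{l<m}\Big(\sum_iw_i|t_{i,l}|^q\Big)^{1/q}\le Cm^{1/p}r_k.\tag{4.2}$$
Since $r_k\to0$, all weak cluster points of $(v_k)$ lie in $\mathcal V$. Hence $\langle v_k-z,u_1-Jz\rangle\to0$ by Lemma 3.1.

Suppose that $v_k\not\to z$. Then $\phi(z,v_k)$ decreases to a positive limit. Since $2\langle v_k-z,u_k-Jz\rangle\ge\phi(z,v_k)$, there is $c_0>0$ with
$$\langle v_k-z,u_k-u_1\rangle\ge c_0\quad\text{for all large }k.\tag{4.3}$$

Fix $2/p<\rho<\rho'<\kappa(w)$. By square summability, we can choose integers $k_l\in[e^{\rho^l},3e^{\rho^l}]$ with $r_{k_l}\le Ce^{-\rho^l/2}$. Take a large $n$ with $W_n\le\exp(-(\rho')^n)$, put $L=\lceil\sqrt n\rceil$, and consider the matrix
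$$g_{lh}=\langle v_{k_l}-z,u_{k_h}-u_1\rangle,\qquad L\le l,h\le L+n .$$
Its entries are bounded, and its diagonal entries are at least $c_0$. For $h<l$, (4.2) gives $|g_{lh}|\le C\varepsilon_n$, where
$$\varepsilon_n=\exp\big(-(\rho/2-1/p)\rho^L\big).$$

On the other hand, $u_k-u_1$ lies within $CkW_n$ of the span of the $n$ normals of largest weight. For large $n$ as above, $k_hW_n\le\varepsilon_n$ for all $h\le L+n$. Thus $(g_{lh})$ is entrywise within $C\varepsilon_n$ both of its upper triangular part and of a matrix of rank at most $n$. Comparing the determinants of these two matrices of order $n+1$, we obtain
$$c_0^{\,n+1}\le(n+2)!\,C^{n+1}\varepsilon_n .$$
This is false for large $n$, because $\rho^{\sqrt n}/(n\log n)\to\infty$. □

### 4.3 Construction of a system below the threshold

Assume now that $q$ is not an even integer, that $C_1$ holds, and that $\kappa(w)<2/p$. We work in $\ell_p$ over a countable index set and use hyperplanes $\ker a$, where $a\in\ell_q$ is called a *normal*. By Lemma 3.1, the vectors $u_k=Jv_k$ satisfy
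$$u_{k+1}=u_k-\sum_aw_a\pi_a(u_k),\tag{4.4}$$
where $w_a$ is the total weight assigned to $a$. By convexity,
$$D_k:=\Phi(u_k)-\Phi(u_{k+1})\ge\sum_aw_aG_a(u_k).\tag{4.5}$$

The plan is as follows. At stage $n$, the iterate turns from a coordinate vector $e_n$ to $e_{n+1}$ along a polygon with about $n^2$ sides, and so loses little norm. Turning through many small angles is the device of [7, 9, 13]. To reach the threshold, however, we can afford only $1+o(1)$ new hyperplanes per stage. We therefore produce the directions of the sides from small groups of hyperplanes, called networks, each shared by many stages. The curvature of $\Phi$ vanishes at zero coordinates, so a projection can be slowed down by raising two coordinates in the support of its normal. Lemma 3.4 lets the position of the iterate decide which projections are slowed.

**Parameters.** Fix $\kappa(w)<\rho_0<\rho_1<\rho<2/p$ with $\rho^2>2/p$. Take $r$ from Lemma 3.4. For $\varepsilon>0$, set
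$$M_n=e^{\rho^n},\qquad Q_n=e^{\rho_1^n},\qquad\Delta_n=M_n^{-\varepsilon},\qquad N_n=M_n/\Delta_n,$$
$$A_n=\Delta_n^{2r+4},\qquad A_n'=A_n\Delta_n^{1/(q-2)},\qquad T_n=M_n^2A_n^{q-2},\qquad\zeta_n=(T_n\Delta_n^4)^{-1/q}.$$
Fix $\varepsilon$ so small that
$$\max\Big\{N_{n+1}\zeta_n^{q-1},\ N_{n-1}\zeta_n^{q/2},\ \frac{M_n^{2/p}}{N_{n+2}}\Big\}\le\Delta_n^2,\qquad \zeta_n^{1/2}\le A_n'.\tag{4.6}$$
This is possible because all these quantities are fixed powers of $M_n$. As $\varepsilon\to0$, the four exponents on the left tend to $\rho-2/p$, $1/\rho-1$, $2/p-\rho^2$ and $-1/q$, while those on the right tend to 0. Note also that $\zeta_n\ge1/M_n$, so $M_n^{-1/2}\le A_n'\le\Delta_n^2$.

The stages are the integers $n\ge n_0$, where $n_0$ is sufficiently large. No constant below depends on $n$ or $n_0$. Put
$$d(n)=\lfloor\log_2n\rfloor,\qquad m_n=4^{d(n)}\in(n^2/4,n^2].$$

**Polygons.** We use $\Phi$ on $\mathbb R^2$ as well. For nonzero $z$ in the first quadrant, let $\chi(z)=j(z_1)/(j(z_1)+j(z_2))$. Start with $\eta_{n_0}=\sigma_{n_0}=1$. Given $\eta_n$, write $m=m_n$ and define
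$$V_0=(\eta_n+1/m,0),\qquad V_1=(\eta_n-1/m,0),\qquad s_0=0.$$
For $1\le l\le m-1$, put $s_l=1-(l+1)/m$. Move from $V_l$ in the direction $(s_l-1,s_l)$ until $\chi=1-l/m$, and call this point $V_{l+1}$.

Let $I_l=[V_l,V_{l+1}]$ and $\Phi_l=\Phi(V_l)$. With $y_s(z)=sz_1+(1-s)z_2$, the functional $y_{s_l}$ is constant on $I_l$. The last side is horizontal, since $s_{m-1}=0$. Define $(\sigma_{n+1},\eta_{n+1})$ to be its midpoint.

Along $I_l$, the function $\Phi$ decreases at the rate
$$(1-s_l)j(z_1)-s_lj(z_2)=(j(z_1)+j(z_2))(\chi(z)-s_l)$$
per unit of $\ell_1$-length. For $l\ge1$, we have $1/m\le\chi-s_l\le2/m$ on $I_l$. Both coordinates are monotone along the polygon, and $\chi(V_m)=1/m$. It follows that $0\le\eta_n^q-\eta_{n+1}^q\le C/m_n$. Since $\sum1/m_n<\infty$, the $\ell_q$-norms of all points of all polygons are as close to 1 as we wish when $n_0$ is large.

The function $\chi$ is Lipschitz in this region. So every side has length at least $c/m$, and $\Phi$ drops by at least $c/m^2$ on each half of it. On the convex set $U_l=\{z:\operatorname{dist}(z,I_l)\le2/Q_n\}$,
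$$(1-s_l)j(z_1)-s_lj(z_2)\ge\frac1{4m}.\tag{4.7}$$
The mean value theorem and Cramer's rule therefore give
$$|z-z'|\le Cm\big(|y_{s_l}(z-z')|+|\Phi(z)-\Phi(z')|\big),\qquad z,z'\in U_l.\tag{4.8}$$

**Networks.** Stage $n$ uses the *network* labelled $\nu(n)=(d(n),\,n\bmod d(n))$. Each network serves finitely many stages, and two such stages differ by at least $d(n)$.

A network $\nu=(d,\cdot)$ has its own unit coordinate vectors $\xi_0,\dots,\xi_{2d}$. It also has $4d$ *gates* $g=(h,\iota)$, where $1\le h\le2d$ and $\iota\in\{0,1\}$. Each gate has two unit coordinate vectors $e_g^\pm$. Put
$$P_\nu=\sum_{h=1}^{2d}2^{-h}\xi_h,\qquad P_\nu'=\xi_0-P_\nu .$$
A binary fraction $s=\sum_{h=1}^{2d}\iota_h2^{-h}$ *selects* the gates $(h,\iota_h)$. Each $s_l$ is such a fraction, and
$$(1-s)P_\nu-sP_\nu'=\sum_{h=1}^{2d}2^{-h}(\xi_h-\iota_h\xi_0).\tag{4.9}$$

**Sensors.** For a stage $n$ and a gate $g$ of $\nu(n)$, define an odd step function of $(t,z)\in\mathbb R\times\mathbb R^2$ as follows. It vanishes if $|t|>\sigma_n$ or $|z_1+z_2|<1/2$. On the set where $|t|\le\sigma_n$ and $z_1+z_2\ge1/2$, it equals

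- $A_n$, if $\Phi_{l+1}-2\Delta_n\le\Phi(z)\le\Phi_l+2\Delta_n$ for some $l$ such that $s_l$ does not select $g$;
- $A_n'$, otherwise.

Let $\psi_{n,g}$ be its convolution with a standard even mollifier of radius $\Delta_n^2$. Then $\|\psi_{n,g}\|_{C^r}\le C\Delta_n^4$.

Apply Lemma 3.4 to $\psi_{n,g}$, and call the resulting triples $(b_\lambda,c_\lambda,\omega_\lambda)$ the *sensors of $g$ of stage $n$*. We let $\omega_\lambda$ act on a sequence $x=(x_i)_{i\ge n_0}$ through $(x_{n-1},x_n,x_{n+1})$, with $x_{n_0-1}=0$. Its coefficient of $x_i$ is written $\omega_{\lambda,i}$. Since $\rho<2$,
$$\sum_{\lambda\text{ of stage }\ge n-1}(|b_\lambda|+|c_\lambda|+|\omega_\lambda|)^q\le C\sum_{i\ge n-1}d(i)\Delta_i^4\le\Delta_n^2.\tag{4.10}$$

Give each gate of a network $(d,\cdot)$ one extra sensor $(2^{-d},2^{-d},0)$, which belongs to no stage. Let $\Lambda_g$ be the finite set of all sensors of $g$, and put
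$$\Psi_g(x)=\sum_{\lambda\in\Lambda_g}c_\lambda\big(j(b_\lambda+\omega_\lambda\cdot x)-j(b_\lambda-\omega_\lambda\cdot x)\big).$$
We take the approximations so accurate that, for each gate $g$ of $\nu$ and $\|x\|_\infty\le2$,
$$\Big|\Psi_g(x)-\sum_{i:\,\nu(i)=\nu}\psi_{i,g}(x_{i-1},x_i,x_{i+1})\Big|\le\min_{i:\,\nu(i)=\nu}\frac1{M_i}.\tag{4.11}$$
Each sensor has two unit coordinate vectors $e_\lambda^\pm$, which we count among the coordinates of its network.

**Normals and starting point.** The remaining coordinate vectors are $e_0$ and $e_n$, $n\ge n_0$. Write $\hat e_g=e_g^+-e_g^-$ and $\hat e_\lambda=e_\lambda^+-e_\lambda^-$, and put
$$u_*=\sum_\lambda b_\lambda(e_\lambda^++e_\lambda^-),\qquad Z_n=e_n+\sum_\lambda\omega_{\lambda,n}\hat e_\lambda,\qquad u_1=u_*+Z_{n_0}.$$
The normals are the following:

- the vector $e_0$;
- for each gate $g=(h,\iota)$ of each network, the three vectors
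$$\hat e_g,\qquad L_g=\xi_h-\iota\xi_0+\hat e_g,\qquad B_g=e_g^++e_g^-+\sum_{\lambda\in\Lambda_g}c_\lambda\hat e_\lambda;$$
- for each stage $n$, the vector
$$a_n=Z_n+N_ne_0+M_nP_{\nu(n)}+M_{n-1}P'_{\nu(n-1)},$$
with the last term omitted when $n=n_0$.

All normals are finitely supported. We have $\|u_1\|\le2$, $\|Z_n\|+\|B_g\|\le C$ and $N_n\le\|a_n\|\le CN_n$. In each network,
$$\xi_h=L_{(h,0)}-\hat e_{(h,0)}\quad(h\ge1),\qquad\xi_0=\xi_1-L_{(1,1)}+\hat e_{(1,1)}.\tag{4.12}$$

**Weights.** List $e_0$ first. Then, for $n=n_0,n_0+1,\dots$, list the normals of the networks $\nu(i)$, $i\le2n$, that have not yet appeared, followed by $a_n$. Take the partition from Lemma 3.5, and for $i\in\mathcal I_h$ let $H_i$ be the kernel of the $h$th normal in the list.

At stage $n$, call the networks $\nu(i)$ with $i\le2n$ *available*. Call their normals, $e_0$, and the $a_i$ with $i\le n+1$ available too. These normals occupy positions at most $n+O(\log^3n)$ in the list. Consequently,
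$$w_a\ge1/Q_n\quad\text{for every normal }a\text{ available at stage }n.\tag{4.13}$$

### 4.4 Failure of strong convergence below the threshold

Write $u[e]$ for the coordinate of $u$ along a unit coordinate vector $e$. For $u=u_k$, define $x_i=x_i(k)$, $\theta_g$ and $o_g$ by
$$x_i=u[e_i],\qquad u[e_g^\pm]=\theta_g\pm o_g.$$
The relations
$$u[e_\lambda^\pm]=b_\lambda\pm(\omega_\lambda\cdot x+c_\lambda\theta_g),\qquad\lambda\in\Lambda_g,\tag{4.14}$$
hold for $u_1$ and are preserved by adding a multiple of any normal. Hence they hold for all $k$. Also, $\|u_k\|\le2$ and $\sum_kD_k\le C$.

Fix a stage $n$, and drop the subscript $n$ from $M,Q,\Delta,A,A',T,\zeta,m$. We write $X\lesssim Y$ if $X\le Q^CY$. Powers of $n$ and the number $(Cm)^{m+1}$ are $\lesssim1$. For fixed $c$ and $C$, the product $Q^C\Delta^c$ is as small as we wish when $n_0$ is large. Put
$$z(k)=(x_n(k),x_{n+1}(k)),\qquad R(k)=\Phi(u_k)-\Phi(u_*)-\Phi(z(k)).$$
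A time $k$ is *quiet* if $D_k\le\zeta^q$. At most $CT\Delta^4$ times are not quiet.

**Lemma 4.2** *Let $u=u_k$ and $D=D_k$.*

(a) *We have $\frac1q\sum_i|x_i|^q\le\Phi(u)-\Phi(u_*)\le\frac1q+C\Delta_{n_0}^2$. Moreover, $|x_i(k)|\le Ck^{1/p}/N_i$ for $i>n_0$.*

(b) *For every available normal $a$, we have $\|\pi_a(u)\|_u^2+\|\pi_a(u)\|^q\lesssim D$ and*
$$|\langle j(u),a\rangle|\lesssim D^{1/2}\|a\|_u+D^{1/p}\|a\|\lesssim D^{1/2}\|a\|.$$

(c) *We have $|u[e_0]|\lesssim D^{1/q}$. In every available network,*
$$|o_g|\lesssim D^{1/q},\qquad|j(u[\xi_h])|\lesssim D^{1/2},$$
$$|\theta_g|\lesssim|\Psi_g(x)|+D^{1/2},\qquad|\Psi_g(x)|\lesssim|\theta_g|+D^{1/2}.$$

*Proof* (a) By (4.14) and convexity, each sensor pair contributes at least as much to $\Phi(u)$ as to $\Phi(u_*)$. This gives the lower bound. The upper bound follows from $\Phi(u)\le\Phi(u_1)$ and (4.10). Only $a_i$ changes $x_i$. By Lemma 3.3 and (4.5), the change at time $k$ is at most $CD_k^{1/q}/N_i$. Sum these changes and apply Hölder's inequality.

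(b) Combine Lemma 3.3, (4.5) and (4.13), and note that $\|a\|_u\le C\|a\|$.

(c) We have $\pi_{e_0}(u)=u[e_0]e_0$ and $\pi_{\hat e_g}(u)=o_g\hat e_g$. Together with (b) and (4.12), this gives the first three bounds. For the last two, consider
$$F(t)=\langle j(u+(t-\theta_g)B_g),B_g\rangle .$$
Then $F(0)=\Psi_g(x)$, and $|F(\theta_g)|\lesssim D^{1/2}$ by (b). Between $0$ and $\theta_g$ we have $F'\le C$. The extra sensor gives $F'\ge2^{-dq}\ge(2n)^{-q}$, because $\max|1\pm t|\ge1$. Both bounds follow. □

In particular, $\|x\|_\infty\le2$ at all times, and
$$R(k)\ge\frac1q\sum_{i\ne n,n+1}|x_i(k)|^q.\tag{4.15}$$

**Lemma 4.3** *If $k\le M^2$ is quiet, then $R(k)\lesssim\Delta^2$.*

*Proof* Let $\Omega$ be the set of coordinates of the unavailable networks, and let $\Phi_\Omega$ be the part of $\Phi$ coming from $\Omega$. Subtracting $\pi_a(u)$ does not increase $\Phi_\Omega$ if $a$ is supported inside $\Omega$ or outside $\Omega$. Any other normal is some $a_i$ with $i\ge2n$. For these, the restriction of $\pi_{a_i}(u)$ to $\Omega$ has norm at most $CM_i/N_i\le C\Delta_{2n}$. By convexity, $\Phi_\Omega$ grows by at most $M^{-3}$ per step. Since $u_1=u_*$ on $\Omega$,
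$$\Phi_\Omega(u_k)\le\Phi_\Omega(u_*)+1/M.$$

Obtain $u'$ from $u=u_k$ by subtracting $u[e_0]e_0$, all $x_iZ_i$ with $i<n$, and all $u[\xi_h]\xi_h$, $\theta_gB_g$ and $o_g\hat e_g$ of the available networks. Express $Z_i$ through the definition of $a_i$. Convexity, Lemma 4.2 and (4.6) then give
$$\Phi(u)-\Phi(u')\le\langle j(u),u-u'\rangle\lesssim N_{n-1}\zeta^{q/2}\le\Delta^2 .$$

On $\Omega$ we have $u'=u$. Outside $\Omega$, the vector $u'$ differs from $u_*$ only at the $e_i$ with $i\ge n$ and at sensors of stages at least $n-1$. These sensors contribute at most $C\Delta^2$, by (4.10). Finally, $\sum_{i\ge n+2}|x_i|\le C\Delta^2$, by Lemma 4.2(a) and (4.6). Hence $\Phi(u')\le\Phi(u_*)+\Phi(z(k))+C\Delta^2$. □

We say that time $k$ is *in position $l$*, where $0\le l\le m-1$, if
$$\operatorname{dist}(z(k),I_l)\le1/Q\quad\text{and}\quad|x_{n-1}(k)|\le\sigma_n-\Delta .$$
At such a time, Lemma 4.2(a) gives $|x_i|\le1/8$ for $i\ne n,n+1$. So $\psi_{i,g}(x_{i-1},x_i,x_{i+1})=0$ whenever $|i-n|\ge2$. For a gate $g$ of $\nu(n)$, abbreviate $\psi_g=\psi_{n,g}(x_{n-1},x_n,x_{n+1})$. The definition of $\psi_{n,g}$ and (4.11) give the following facts.

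$(P_1)$ For every gate of $\nu(n)$, we have $A'\le\psi_g\le A$ and $|\Psi_g(x)-\psi_g|\le1/M$.

$(P_2)$ If $\Phi_{l+1}-\Delta\le\Phi(z(k))\le\Phi_l+\Delta$, then $\psi_g=A$ for the gates not selected by $s_l$.

$(P_3)$ If $\Phi_{l+1}+3\Delta<\Phi(z(k))<\Phi_l-3\Delta$, then $\psi_g=A'$ for the gates selected by $s_l$.

$(P_4)$ If $l\le m-2$, then $x_n\ge\sigma_{n+1}+\Delta$, and so $|\Psi_g(x)|\le1/M$ for every gate of $\nu(n+1)$.

The next two lemmas show that the iterate moves along a side much faster than across it.

**Lemma 4.4** *If $k$ is quiet and in position $l$, then $D_k\gtrsim1/T$. If the hypothesis of $(P_3)$ also holds, then $D_k\gtrsim1/(T\Delta)$.*

*Proof* Write $u=u_k$, $D=D_k$ and $\nu=\nu(n)$. Note that $M^2(A')^{q-2}=T\Delta$ and
$$D^{1/p}\le D^{1/2}\zeta^{(q-2)/2}\le\zeta^{q-1}.$$
In the network $\nu$, Lemma 4.2(c), $(P_1)$ and (4.6) give $|u[\xi_h]|\lesssim\zeta^{1/2}\le A'$ and $|u[e_g^\pm]|\lesssim\psi_g$. Applying Lemma 4.2(b) to $L_g$ and $\hat e_g$, we obtain
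$$M\,|\langle j(u),\xi_h-\iota\xi_0\rangle|\lesssim\big(DM^2\psi_g^{q-2}\big)^{1/2},\qquad g=(h,\iota).\tag{4.16}$$

Next, $|u[e_0]|\lesssim\zeta$, so
$$\|a_n\|_u\lesssim N_n\zeta^{(q-2)/2}+\sqrt{T\Delta}+M_{n-1}.$$
Lemma 4.2(b) and (4.6) give $|\langle j(u),a_n\rangle|\lesssim\Delta^2+\sqrt{DT\Delta}$. In this pairing, the terms $N_ne_0$ and $M_{n-1}P'_{\nu(n-1)}$ contribute $\lesssim\Delta^2$, by Lemma 4.2(c) and (4.6). So does $Z_n-e_n$, by (4.10). Therefore
$$|j(x_n)+M\langle j(u),P_\nu\rangle|\lesssim\Delta^2+\sqrt{DT\Delta}.\tag{4.17}$$

Suppose that $l\le m-2$. In the network $\nu(n+1)$, $(P_4)$ and Lemma 4.2(c) give $|u[e_g^\pm]|\lesssim\zeta$. Let $X=\max_h|u[\xi_h]|$ in that network. By (4.12) and Lemma 4.2(b),
$$X^{q-1}\lesssim\zeta^{q/2}(X+\zeta)^{(q-2)/2},$$
which forces $X\lesssim\zeta$. Hence $\|a_{n+1}\|_u\lesssim N_{n+1}\zeta^{(q-2)/2}+\sqrt{T\Delta}$. The terms $N_{n+1}e_0$ and $M_{n+1}P_{\nu(n+1)}$ contribute $\lesssim N_{n+1}\zeta^{q-1}\le\Delta^2$ to $\langle j(u),a_{n+1}\rangle$. This is the step that requires $\rho<2/p$. As before, it follows that
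$$|j(x_{n+1})+M\langle j(u),P'_\nu\rangle|\lesssim\Delta^2+\sqrt{DT\Delta}.\tag{4.18}$$

Combine the expressions in (4.17) and (4.18) with the coefficients $1-s_l$ and $-s_l$. For $l=m-1$ we have $s_l=0$, so (4.18) is not needed. By (4.7), (4.9) and (4.16),
$$\frac1{4m}\lesssim\Delta^2+\sqrt{DT\Delta}+\max_{g\text{ selected by }s_l}\big(DM^2\psi_g^{q-2}\big)^{1/2}.$$
The assertions now follow from $(P_1)$ and $(P_3)$. □

**Lemma 4.5** *Let $k\le k'\le M^2$, and suppose that every time in $[k,k')$ is in some position. Then*
$$|z(k')-z(k)|\lesssim\sqrt{(k'-k)/(T\Delta)}+\Delta^2.\tag{4.19}$$
*If all these times are in the same position $l$ and satisfy the hypothesis of $(P_2)$, then*
$$|y_{s_l}(z(k')-z(k))|\lesssim\sqrt{(k'-k)/T}+\Delta^2.\tag{4.20}$$

*Proof* For a binary fraction $s=\sum_h\iota_h2^{-h}$, define a linear functional, using the $\xi_h$ of $\nu(n)$, by
$$Y(u)=\sum_{i\le n,\ \nu(i)=\nu(n)}\frac{M_i}M\big(s\,u[e_i]+(1-s)u[e_{i+1}]\big)-\frac1M\Big(u[\xi_0]+\sum_{h\ge1}\iota_hu[\xi_h]\Big).$$
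The indices $i<n$ in the first sum satisfy $i\le n-d(n)$, and hence $M_i\le M^{1/2}$. So along the orbit,
$$|Y(u)-y_s(z)|\lesssim M^{-1/2}\le\Delta^2.$$

We have $Y(P_{\nu(n)})=-s/M$ and $Y(P'_{\nu(n)})=-(1-s)/M$. Thus $Y$ annihilates every normal, with two kinds of exception.

The first kind consists of $a_i$ and $a_{i+1}$, where $i>n$ and $\nu(i)=\nu(n)$. For these, $|Y(\pi_a(u))|\le CM_i/N_i\le M^{-3}$, because $i\ge n+d(n)$.

The second kind consists of the $L_g$ for the gates of $\nu(n)$ not selected by $s$. For these, $|Y(L_g)|=1/M$. Consider a time in $[k,k')$, with iterate $u$ and decrement $D$, and put $t=t_{L_g}(u)$. Since $\max|u[e_g^\pm]|\ge|\theta_g|$, Lemma 4.2(b) gives $t^2|\theta_g|^{q-2}\lesssim D$ and $t^2\lesssim D^{2/q}$. By Lemma 4.2(c) and $(P_1)$, we have $\psi_g\lesssim|\theta_g|+D^{1/q}$. Hence $t^2\psi_g^{q-2}\lesssim D$.

By (4.4), one step therefore changes $Y$ by $\lesssim\sqrt{D/(T\Delta)}+M^{-3}$. If $\psi_g=A$ for all gates not selected by $s$, the change is $\lesssim\sqrt{D/T}+M^{-3}$. Sum over time, using the Cauchy–Schwarz inequality and $\sum D_k\le C$. The choices $s=0$ and $s=1/2$ give (4.19), and $s=s_l$ gives (4.20). □

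We can now follow the orbit through a whole stage.

**Lemma 4.6** *For every $n\ge n_0$ there is a time $k_n\le M_{n-1}^2$ such that, in the notation of stage $n$,*
$$|x_n(k_n)-\eta_n|\le\Delta^{1/4},\qquad|x_{n+1}(k_n)|\le\Delta,\qquad R(k_n)\le\frac{\sigma_n^q}q-\frac1Q.\tag{4.21}$$

*Proof* For $n=n_0$, take $k_n=1$. Assume that (4.21) holds at stage $n$.

Put $\tau_0=k_n$. For $1\le l\le m$, let $\tau_l$ be the first $k\ge k_n$ with $\Phi(z(k))\le\Phi_l$, or $\infty$ if there is none. The point $z(k_n)$ is within $2\Delta^{1/4}$ of the midpoint of $I_0$, and one step moves $z$ by at most $C/M$. So the finite $\tau_l$ are strictly increasing.

Call $k$ *regular* if $k\le k_n+T$ and, for some $l\le m-1$, it lies in $[\tau_l,\tau_{l+1})$ and is in position $l$. By (4.15) and (4.21), the time $k_n$ is regular. Let $\bar k$ be the first later time that is not regular. Then $\bar k\le k_n+T+1\le M^2$, and Lemmas 4.3–4.5 apply up to $\bar k$. We shall show that $\bar k=\tau_m$.

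*Step 1: $\Phi(z(k))$ is almost nonincreasing.* An interval with no quiet time in its interior has length at most $CT\Delta^4$. By (4.19), on such a subinterval of $[k_n,\bar k]$ the point $z$ moves by $\lesssim\Delta^{3/2}$.

Let $k_n\le k\le k'\le\bar k$. If $[k,k')$ contains a quiet time, let $k''$ be the first one. Since $R\ge0$ and $\Phi(u_k)$ is nonincreasing,
$$\Phi(z(k'))\le\Phi(u_{k''})-\Phi(u_*)=\Phi(z(k''))+R(k'').$$
By Lemma 4.3 and the preceding bound on the motion of $z$, whether or not $k''$ exists,
$$\Phi(z(k'))\le\Phi(z(k))+\Delta .$$
Consequently, whenever $\tau_l<\bar k$,
$$\Phi_{l+1}-\Delta\le\Phi(z(k))\le\Phi_l+\Delta\qquad\text{for }\tau_l\le k\le\min(\tau_{l+1},\bar k).\tag{4.22}$$

Similarly, compare $\bar k$ with the last quiet time in $[k_n,\bar k)$. If there is one, we get $R(\bar k)\le\Delta$. If there is none, comparison with $k_n$ gives $R(\bar k)\le R(k_n)+\Delta$. In both cases, (4.15) and (4.21) imply $|x_{n-1}(\bar k)|^q\le\sigma_n^q-1/Q$. Hence
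$$|x_{n-1}(\bar k)|\le\sigma_n-\Delta.\tag{4.23}$$

*Step 2: the stage is short.* We divide the regular times before $\bar k$ into three classes.

- At most $CT\Delta^4$ of them are not quiet.
- Quiet times that satisfy the hypothesis of $(P_3)$ have $D_k\gtrsim1/(T\Delta)$, by Lemma 4.4. Their number is $\lesssim T\Delta$.
- At any other quiet time, (4.22) and Lemma 4.3 show that $\Phi(u_k)-\Phi(u_*)$ is within $4\Delta$ of one of the $m+1$ numbers $\Phi_l$. This nonincreasing quantity drops by $\gtrsim1/T$ at each such time. Their number is therefore also $\lesssim T\Delta$.

Thus
$$\bar k-k_n\lesssim T\Delta,\quad\text{and in particular}\quad\bar k\le k_n+T.\tag{4.24}$$

*Step 3: the orbit follows the polygon.* Suppose that $\tau_l<\bar k$ and $\tau_l\le k\le\min(\tau_{l+1},\bar k)$. By (4.20), (4.22) and (4.24),
$$|y_{s_l}(z(k)-z(\tau_l))|\le\mu:=Q^C\Delta^{1/2}.$$
By regularity and the bound on a single step, $z(k)\in U_l$. Choose $z'\in I_l$ with $|\Phi(z')-\Phi(z(k))|\le\Delta$, taking $z'=V_{l+1}$ if $k=\tau_{l+1}$. Put $\epsilon_l=|y_{s_l}(z(\tau_l)-V_l)|$. Then (4.8) gives
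$$|z(k)-z'|\le Cm(\epsilon_l+\mu).$$
In particular, $\epsilon_{l+1}\le Cm(\epsilon_l+\mu)$ if $\tau_{l+1}\le\bar k$.

Since $I_0$ lies on the first axis, $\epsilon_0=|x_{n+1}(k_n)|\le\Delta$. The error in $x_n(k_n)$ does not enter, so errors do not accumulate from stage to stage. Induction on $l$ yields
$$|z(k)-z'|\le(Cm)^{m+1}\mu\lesssim\Delta^{1/2}.\tag{4.25}$$
If $\bar k<\tau_m$, then (4.23)–(4.25) would make $\bar k$ regular. Therefore $\bar k=\tau_m$ and $|z(\bar k)-V_m|\lesssim\Delta^{1/2}$.

*Step 4: the next stage.* Put $k_{n+1}=\bar k\le M_n^2$. Recall that $\Delta_{n+1}=\Delta^\rho$ with $\rho<2$. The second coordinate of $V_m$ is $\eta_{n+1}$, so the first inequality of (4.21) holds at stage $n+1$. The second follows from $|x_{n+2}(\bar k)|\le C\Delta^2$, which is given by Lemma 4.2(a) and (4.6).

The point $z$ has moved by at least $1/2$, so $[k_n,\bar k)$ contains a quiet time. Thus $R(\bar k)\le\Delta$ by Step 1. The corresponding quantity for stage $n+1$ is at most
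$$R(\bar k)+\frac{|x_n(\bar k)|^q}q\le\frac{\sigma_{n+1}^q}q-\frac c{m^2}+Q^C\Delta^{1/2}\le\frac{\sigma_{n+1}^q}q-\frac1{Q_{n+1}}.$$
Here we used the drop of $\Phi$ along the second half of the horizontal side $I_{m-1}$. This completes the induction. □

**Theorem 4.7** *Let $1<p<2$, and suppose that $p/(p-1)$ is not an even integer. If $C_1$ holds and $\kappa(w)<2/p$, then there are a sequence of hyperplanes through the origin of $\ell_p$, not necessarily distinct, and a point $v_1$ for which Algorithm 1 converges weakly but not strongly. Each equation involves only finitely many coordinates.*

*Proof* Use the system of Section 4.3 and $v_1=J^{-1}u_1$. By Lemma 4.6, $u_{k_n}[e_n]\ge1/2$ for every $n\ge n_0$. Hence $(u_k)$ is not relatively compact in $\ell_q$. Since $J$ is norm continuous, $(v_k)$ does not converge strongly.

By (4.5) and Lemma 3.3, $\langle j(u_k),a\rangle\to0$ for each normal $a$. The map $j:\ell_q\to\ell_p$ acts coordinatewise and is bounded on bounded sets, so it is weakly sequentially continuous. Let $\bar u,\bar u'$ be weak cluster points of $(u_k)$. Then $\bar u-\bar u'$ lies in the closed span of the normals, which both $j(\bar u)$ and $j(\bar u')$ annihilate. Strict monotonicity of $j$ gives $\bar u=\bar u'$.

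Thus $(u_k)$ converges weakly. Its norms decrease to a positive limit, so $v_k=\|u_k\|^{2-q}j(u_k)$ converges weakly as well. □

**Corollary 4.8** *Let $1<p<2$, and let the weights satisfy $C_1$.*

(a) *Suppose that $p/(p-1)$ is not an even integer and that $E=L_p(\mu)$ is infinite dimensional. If $\kappa(w)>2/p$, then Algorithm 1 converges strongly for all systems satisfying $C_2$ and all starting points. If $\kappa(w)<2/p$, it fails to do so for some such system and starting point.*

(b) *For every $p\in(1,2)$, the constant $2/p$ in Theorem 4.1 cannot be replaced by a smaller one.*

*Proof* (a) The first assertion is Theorem 4.1. For the second, $E^*$ contains an isometric copy of $\ell_q$. The recursion (4.4) depends only on the norm in the closed span of $u_1$ and the normals, so the example transfers to $E$.

(b) If $\kappa(w)<2/p$, choose $p_1\in(p,2)$ with $\kappa(w)<2/p_1$ and with $p_1/(p_1-1)$ not an even integer. The space $\ell_{p_1}$ is 2-uniformly convex and $p$-uniformly smooth, and Theorem 4.7 applies to it. □

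## 5 Discussion

Take $\gamma_i=1/2$ in (1.2). If $\delta_i$ is proportional to $\exp(-\lambda^i)$ with $\lambda>1$, then $\kappa(w)=\lambda$. The usual choices $\delta_i=2^{-i}$ and $\delta_i=1/(i(i+1))$ have $\kappa(w)=1$. The value of $\beta$ never affects $\kappa(w)$.

- For linear feasibility problems in 2-uniformly convex and $p$-uniformly smooth spaces with $\kappa(w)>2/p$, Theorem 4.1 replaces the weak convergence of [4, Theorem 4.5] by strong convergence and identifies the limit. It needs neither weak continuity of $J$ nor a closedness condition like those in [2, 6, 14].

- It is stated in [4] that the normalized duality map of $\ell_p$ is weakly sequentially continuous. This is false for $p\ne2$ (see [16]): we have $e_1+e_n\rightharpoonup e_1$, while $J(e_1+e_n)\rightharpoonup2^{2/p-1}e_1$. For this reason, weak convergence in Theorem 4.7 was proved directly.

- In [4], the constant parameter $\beta$ is associated with convergence at a geometric rate. By Theorem 4.7, in $\ell_{3/2}$, for example, the algorithm with $\delta_i=2^{-i}$ and $\gamma_i=1/2$ can fail to converge in norm for linear equations, whatever $\beta$ is.

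- The Hilbert space examples in [3, 7] use a convex cone, and those in [9, 13] use subspaces visited in an irregular order. Theorem 4.7 uses only hyperplanes and iterates one fixed map with prescribed weights.

We have not settled the borderline case $\kappa(w)=2/p$, or the exact threshold in $\ell_p$ itself for $p=4/3,6/5,8/7,\dots$. Theorem 4.1 makes no assertion about a nontrivial variational inequality.

## 6 Conclusion

For countably many consistent linear equations, strong convergence of the Krasnoselskii-type algorithm depends on the weights at a doubly exponential scale. In 2-uniformly convex and $p$-uniformly smooth spaces, $1<p<2$, it holds whenever $\kappa(w)>2/p$. The constant is optimal in this class, and it is optimal in $\ell_p$ itself when the conjugate exponent is not an even integer.
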